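# SHARP TAIL CONDITIONS FOR ADAPTIVE POLICIES IN MARKOV RENEWAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* A Markov renewal program with unknown laws is controlled by choosing, at each return to a fixed state, one policy from a known countable list. We give three conditions on the tails of the return cycles, none requiring a moment of order above one. Under the first, the reward rate of our adaptive policy converges in mean to the supremum of the gains in the list. Under the second it converges almost surely. Under the third, if the supremum is attained, the time spent on inferior policies can be made to grow arbitrarily slowly almost surely, and barely faster than $\log t$ in expectation. For classes of programs closed under passage to one-state programs with lighter tails, each condition is also necessary.

**1. Introduction.** In a Markov renewal program (Jewell [13]) the action taken in the current state determines the joint law of the next state, the transition time and the reward. Fox and Rolph [9] treated the case in which these laws are unknown. They assumed that a known countable list of stationary policies comes arbitrarily close to the best stationary gain $g^*$. They also assumed, uniformly over the list, that the time and reward between returns to state 1 have bounded means and variances, and that the mean return time is bounded away from zero. They constructed a policy whose average reward tends to $g^*$ almost surely and in expectation. No rate was given.

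We determine what must be assumed about the tails of the cycles. Theorem 1 replaces the moment assumptions by one first-moment condition for convergence in mean and a stronger one for almost sure convergence. A third condition, still weaker than the assumptions of [9], gives a rate whenever the list contains a best policy. The time spent on inferior policies is then almost surely $O(h(t))$, for any prescribed $h\uparrow\infty$. The same bound holds in expectation if $h(t)/\log t\to\infty$. The gains of inferior policies may accumulate at $g^*$. (The comparison with [9] uses a convention on rewards within a cycle, stated in Section 2.)

Theorem 2 is a converse for hereditary classes, that is, classes closed under passage to one-state programs with lighter tails. If any policy reaches one of the three goals throughout such a class, then the corresponding condition holds throughout it, and so our policy reaches that goal too. In particular, bounded first moments do not suffice for either conclusion of [9]. Uniform integrability at an unknown rate suffices for convergence in mean but not for almost sure convergence. There is also a dichotomy for the programs of a hereditary class that have a best policy: if the expected time on inferior policies can be made $o(t)$, it can be brought arbitrarily close to order $\log t$.

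The closest work on infinite lists is that of Yakowitz and Lowe [21], under higher moment conditions, and of Lai and Yakowitz [15], who obtain nearly logarithmic regret under exponential deviation bounds. For finitely many actions and unit times, Cowan and Katehakis [7] obtain arbitrarily slow almost sure regret, and Ashutosh et al. [1] obtain nearly logarithmic expected regret under a moment of unknown order above one. Adaptation to unknown moments is studied further in [8] and [10]. Cayci, Eryilmaz and Srikant [4] allow random durations having moments of order above two, again with finitely many actions. We know of no earlier necessary and sufficient tail conditions for a countable list. The nearest analog is the characterization of the uniform strong law by uniform integrability (Chung [5]; Waudby-Smith, Larsson and Ramdas [20]).

Several of our devices are borrowed. Forced choices go back to Robbins [18] and Mallows and Robbins [16], and the reduction to cycles is that of [9]. Truncated means are used as in [3] and [1]. Taking the first candidate that fits within a shrinking tolerance is an idea found in Cover [6]. Our counterexamples hide part of a mean in a rare event, following Bahadur and Savage [2].

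**2. The adaptive policy.** Number the stationary policies in the known list $1,2,\dots$; a finite list may be repeated. A *cycle* runs from one visit to state 1 to the next. Let $V$ be its duration and $U$ its reward. Its *size* $W$ is the larger of $V$ and the supremum, during the cycle, of the absolute value of the reward accumulated since the cycle began. When policy $k$ is used for a cycle, $(U,V,W)$ has a law $P_k$ that does not depend on the past. Put

$$v_k=E_kV,\qquad g_k=E_kU/v_k,\qquad g^*=\sup_k g_k,$$

$$\nu_k(x)=\frac{P_k(W>x)}{v_k},\qquad \varepsilon_k(x)=\int_x^\infty\nu_k(y)\,dy=\frac{E_k(W-x)^+}{v_k}.$$

Thus $\nu_k(x)$ is the number of cycles larger than $x$ per unit time. We call $\varepsilon_k$ the *excess function* of policy $k$. If the list is chosen as in [9], $g^*$ is the supremum of the gains of all stationary policies.

Let $R(t)$ be the reward received by time $t$, and $I(t)$ the time up to $t$ spent in cycles whose policy has $g_k<g^*$. Fix a positive nondecreasing function $h$ with $h(t)\to\infty$ and $h(t)/t\to0$. The properties we seek, as $t\to\infty$, are

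$$E\,|R(t)/t-g^*|\to0, \tag{1}$$

$$R(t)/t\to g^*\quad\text{w.p. 1}, \tag{2}$$

$$I(t)=O(h(t))\quad\text{w.p. 1}, \tag{3}$$

$$E\,I(t)=O(h(t)), \tag{4}$$

$$E\,R(t)=g^*t+O(h(t)). \tag{5}$$

ASSUMPTIONS. In every program considered, each listed policy returns from state 1 to state 1 with probability 1, $E_kW<\infty$, $v_k>0$, and $g^*<\infty$. Under policy 1 the process reaches state 1 from the initial state, and the size $W_0$ of this passage has finite mean. For a strictly increasing sequence $b=(b_k)$ of positive integers, chosen by the decision maker, we consider three further conditions.

A. $\varepsilon_k(b_k)\to0$.

B. The function $G(x)=\max\{\nu_k(x):b_k\le x\}$, taken to be 0 for $x<b_1$, is integrable.

C. The numbers $e_n=\max_{k\le n}\varepsilon_k(b_n)$ are $O(n^{-2})$.

Since $\varepsilon_k(b_k)\le\int_{b_k}^\infty G$ and $\int G\le\sum_k\varepsilon_k(b_k)$, we have

$$\text{C}\ \Rightarrow\ \sum_k\varepsilon_k(b_k)<\infty\ \Rightarrow\ \text{B}\ \Rightarrow\ \text{A}\ \Rightarrow\ e_n\to0. \tag{6}$$

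The last step holds because each $\varepsilon_k$ decreases to zero.

If $E_kW^2$ is bounded and $v_k$ is bounded away from zero, then $\varepsilon_k(x)\le E_kW^2/(xv_k)$ shows that C holds with $b_n=n^2$. These are the moment assumptions of [9] when rewards have one sign. When rewards can cancel within a cycle, we read the bound in [9] as covering the partial sums. Alternatively, one may credit rewards at the ends of cycles, so that $W=\max(V,|U|)$.

The policy depends only on $b$ and $h$. Put

$$D_k=2k^6b_k^2,\qquad a_r=h(2^{r-1}).$$

Let $n_r$ be the largest $n$ such that $D_n^4\le\min(a_r,r)$ and, in case $h(t)/\log t\to\infty$, also $D_n^3\le a_r/r$. Take $n_r=1$ if there is no such $n$. Then $n_r\to\infty$. Write $U^x$ for $U$ clipped to $[-x,x]$, and $V^x=\min(V,x)$.

Use policy 1 until state 1 is reached, and then proceed in rounds $r=1,2,\dots$. In round $r$ write $n=n_r$, $m=\lfloor a_r/D_n\rfloor$ and $T=2^r$.

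1. Run *forced* cycles until each policy $k$ has had $\lfloor a_r/D_k\rfloor$ of them, counting earlier rounds. Only finitely many policies are involved.
2. For $k\le n$, let $\hat u_k$ and $\hat v_k$ be the averages of $U^{b_n}$ and $V^{b_n}$ over the first $m$ forced cycles of policy $k$. Call $k$ *eligible* if $\hat v_k\ge1/n$, and then put $\hat g_k=\hat u_k/\hat v_k$. The *leader* $L$ is the smallest eligible $k$ for which $\hat g_k$ is within $1/n$ of the largest of these estimates. If $m=0$ or no policy is eligible, $L=1$.
3. Keep starting *free* cycles with policy $L$ as long as the clock shows less than $T$.

Each round has finitely many cycles w.p. 1. Round $r$ ends no earlier than time $2^r$, so every cycle begun before that time belongs to one of the first $r$ rounds.

**3. Proof of sufficiency.** Condition A is assumed throughout this section. We may suppose that the cycles are drawn from independent i.i.d. sequences, two for each policy, one supplying its forced cycles and the other its free cycles. The letter $K$ denotes finite constants that may depend on the program, $b$ and $h$. "Large $r$" refers to a nonrandom threshold.

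We have $E_kW\le b_k+v_k\varepsilon_k(b_k)$ and $v_k\le E_kW$. Hence $E_kW\le2b_k$ as soon as $\varepsilon_k(b_k)\le1/2$, and so

$$E_kW\le Kb_k\quad\text{for all }k. \tag{7}$$

Let $F_r$ be the total size of the forced cycles in the first $r$ rounds.

LEMMA 1. *$EF_r=O(a_r)$, and $F_r=O(a_r)$ w.p. 1.*

PROOF. By (7), $EF_r\le Ka_r\sum b_k/D_k$, and the series converges. Let $M_k$ be the supremum of the successive averages of the sizes of the forced cycles of policy $k$. It is finite w.p. 1, and the maximal ergodic inequality gives $P(M_k>k^2E_kW)\le k^{-2}$. By the Borel–Cantelli lemma and (7), $\sum M_k/D_k<\infty$ w.p. 1. Finally, $F_r\le a_r\sum M_k/D_k$. □

Let $\mathscr F_r$ be the history up to the choice of the leader in round $r$. Denote the free cycles of that round by $(U_i,V_i,W_i)$, $1\le i\le N$, and their total size by $B_r$. Given $\mathscr F_r$, they are the terms of an i.i.d. sequence up to the stopping time $N$. All but the last have total duration less than $T$, so $\sum_{i\le N}V_i^T\le2T$. Wald's identity gives $E(N\mid\mathscr F_r)\le2T/E_LV^T$. In particular $EB_r<\infty$ for every $r$. For large $r$ we have $T\ge b_n$ and $E_LV^T\ge v_L(1-e_n)\ge v_L/2$, whence

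$$E(N\mid\mathscr F_r)\le4T/v_L. \tag{8}$$

Call round $r$ *accurate* if $m\ge1$ and all $2n$ averages $\hat u_k,\hat v_k$ are within $n^{-3}$ of their expectations.

LEMMA 2. *With probability 1 only finitely many rounds are inaccurate. The numbers $\beta_r=E(B_r;\ r\text{ inaccurate})$ are $o(2^r)$, and they are summable if $h(t)/\log t\to\infty$.*

PROOF. Let $r$ be large and put $p=\exp(-m/D_n)$. By Hoeffding's inequality [12], each average misses by more than $n^{-3}$ with probability at most $2p$. So the round is inaccurate with probability at most $4np$. This event depends on $r$ only through the pair $(n,m)$, and $m\ge D_n^3$. Now

$$\sum_n\sum_{m\ge D_n^3}4n\,e^{-m/D_n}\le\sum_n8nD_ne^{-D_n^2}<\infty .$$

Thus only finitely many pairs are inaccurate. Since $n_r\to\infty$, the first assertion follows.

For the second we must guard against leaders with very short cycles. Suppose $k\le n$ and $v_k<1/(e^2n)$. A sum of independent $[0,1]$-valued variables with mean $\mu\le\alpha$ reaches $\alpha$ with probability at most $(e\mu/\alpha)^\alpha$, by Chernoff's bound. Apply this to the $m$ values of $V^{b_n}/b_n$, with $\alpha=m/(nb_n)\ge m/D_n\ge1$. It gives

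$$P(k\text{ eligible})\le(env_k)^\alpha\le env_k\,e^{1-\alpha}\le e^2nv_k\,p .$$

For large $r$ the default leader 1 is not such a $k$. Separating these leaders from the others, we get

$$E(1/v_L;\ r\text{ inaccurate})\le n\cdot e^2np+e^2n\cdot4np .$$

Wald's identity, (7) and (8) now yield $\beta_r\le KTb_nn^2p\le K2^rD_np$. This is $o(2^r)$, because $p\le\exp(-D_n^2)$. If $h(t)/\log t\to\infty$, then $m\ge rD_n^2$, so $D_np\le D_ne^{-rD_n}\le2e^{-2r}$ and $\sum\beta_r<\infty$. □

We shall use the following fact twice. If $u$ and $v$ are within $\theta v_k$ of $E_kU$ and $v_k$ respectively, where $\theta\le1/2$, then

$$|u/v-g_k|=|u-g_kv|/v\le2\theta(1+|g_k|). \tag{9}$$

When $g^*$ is attained, let $\kappa$ be the smallest index attaining it.

LEMMA 3. *There are constants $\gamma_r\to0$ such that, in an accurate round with $r$ large, $v_L\ge1/(2n)$ and $g_L\ge g^*-\gamma_r$. If* C *holds and $g^*$ is attained, then $L=\kappa$ in every accurate round with $r$ large.*

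PROOF. In an accurate round an eligible $k$ has $v_k\ge1/n-n^{-3}\ge1/(2n)$. Truncation changes each expectation by at most $e_nv_k$. Hence (9) applies to $\hat g_k$ with $\theta=2n^{-2}+e_n$, which tends to zero. The function $g+2\theta(1+|g|)$ is nondecreasing in $g$. Therefore, for every real $\gamma$,

$$k\text{ eligible and }g_k\le\gamma\quad\Longrightarrow\quad\hat g_k\le\gamma+2\theta(1+|\gamma|). \tag{10}$$

Fix $\gamma<g^*$ and an index $j$ with $g_j>\gamma$. For large $r$, $j$ is eligible, since $\hat v_j\ge v_j(1-e_n)-n^{-3}$. The leader is then eligible and

$$\hat g_L\ge\hat g_j-1/n\ge g_j-2\theta(1+|g_j|)-1/n .$$

For large $r$ this exceeds the bound in (10), so $g_L>\gamma$. As $\gamma<g^*$ was arbitrary, the first assertion is proved.

Under C we have $\theta=O(n^{-2})$. By (9) for $\kappa$ and (10) with $\gamma=g^*$, the largest estimate exceeds $\hat g_\kappa$ by at most $4\theta(1+|g^*|)$. This is less than $1/n$ for large $r$, so $L\le\kappa$. The first assertion excludes the finitely many $k<\kappa$. □

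Put $c=1+|g^*|$ and $X_i=U_i-g^*V_i$. For the free cycles of round $r$ define

$$Z_r=\max_{j\le N}|X_1+\dots+X_j|+c\max_{i\le N}W_i,$$

with $Z_r=0$ if $N=0$.

LEMMA 4. *$EZ_r=o(2^r)$. Under* B*, also $Z_r=o(2^r)$ w.p. 1.*

PROOF. Since $Z_r\le2cB_r$, Lemma 2 disposes of the inaccurate rounds. Condition on $\mathscr F_r$ in an accurate round with $r$ large. Let $\tilde g=E_LU^T/E_LV^T$. By Lemma 3 and (9) with $\theta=e_n$, there are constants $\gamma'_r\to0$ with $|\tilde g-g^*|\le\gamma'_r$. The variables $\xi_i=U_i^T-\tilde gV_i^T$ have mean zero and satisfy $|\xi_i|\le K\min(W_i,T)$. Moreover

$$|X_i-\xi_i|\le\gamma'_rV_i^T+c(W_i-T)^+ .$$

It follows that

$$Z_r\le Y_r+2cY'_r+2\gamma'_rT, \tag{11}$$

where

$$Y_r=\max_{j\le N}|\xi_1+\dots+\xi_j|+c\max_{i\le N}\min(W_i,T),\qquad Y'_r=\sum_{i\le N}(W_i-T)^+ .$$

Define the constants

$$q_r=\frac2T\Big(nb_n^2+\max_{k\le n}\int_{b_n}^Tx\,\nu_k(x)\,dx\Big).$$

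Because $v_L\ge1/(2n)$, we have $E_L\min(W,T)^2\le v_LTq_r$, and hence $P_L(W>T)\le v_Lq_r/T$. Apply Doob's $L^2$ inequality to the first maximum in $Y_r$, and bound the square of the second by the sum of squares. With Wald's identity and (8) we obtain

$$E(Y_r^2\mid\mathscr F_r)\le KT^2q_r,\qquad E(Y'_r\mid\mathscr F_r)\le4Te_n,\qquad P(Y'_r>0\mid\mathscr F_r)\le4q_r . \tag{12}$$

Since $2nb_n^2\le D_n\le r$, we have $q_r\le r2^{-r}+2e_n\to0$. So (11) and (12) give $EZ_r=o(2^r)$.

Under B, use the bound $\nu_k(x)\le G(x)$, valid for $k\le n$ and $x\ge b_n$. Summing over large $r$,

$$\sum_rq_r\le\sum_rr2^{-r}+2\int_0^\infty xG(x)\sum_{r:\,2^r\ge x}2^{-r}\,dx\le2+4\int_0^\infty G<\infty .$$

By (12), Chebyshev's inequality and the Borel–Cantelli lemma, along the accurate rounds $Y_r/2^r\to0$ and eventually $Y'_r=0$, w.p. 1. Now apply (11). □

We pass from rounds to time. Let $S(t)=R(t)-g^*t$. Over a cycle, or any initial part of one, $S$ changes by at most $c$ times the size of the cycle. For $2^{r-1}\le t<2^r$, therefore,

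$$|S(t)|\le c(W_0+F_r)+\sum_{s\le r}Z_s .$$

Here $a_r\le h(t)=o(t)$. Lemmas 1 and 4 give (1), and under B they give (2).

Next suppose that C holds and $g^*$ is attained. Let $Q(t)$ be the total size of all cycles begun by time $t$, other than the free cycles of policy $\kappa$. By Lemma 3 there is a constant $r_0$ such that, for $2^{r-1}\le t<2^r$,

$$I(t)\le Q(t)\le F_r+\sum_{s\le r_0}B_s+\sum_{s\text{ inaccurate}}B_s .$$

By Lemmas 1 and 2, $Q(t)=O(h(t))$ w.p. 1, which proves (3). If $h(t)/\log t\to\infty$, the same lemmas give $EQ(t)=O(h(t))$, which proves (4).

For (5), let $\Sigma(t)$ be the sum of $U-g^*V$ over the free cycles of policy $\kappa$ begun by time $t$, each counted in full. Let $W(t)$ be the size of the cycle in progress at $t$ if it uses $\kappa$, and 0 otherwise. Then

$$|S(t)-\Sigma(t)|\le c\,(W_0+Q(t)+2W(t)). \tag{13}$$

The values of $\min(V,1)$ for the cycles of policy $\kappa$ begun in a given unit interval add up to at most 2. The expected number of those cycles is therefore at most $K=2/E_\kappa\min(V,1)$. Consequently $\Sigma(t)$ has a finite expected number of terms. The inclusion of each term is decided before its cycle starts, and $E_\kappa(U-g^*V)=0$, so $E\Sigma(t)=0$. A cycle begun in $(t-j-1,t-j]$ can be in progress at $t$ only if $V>j$. Hence

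$$EW(t)\le K\sum_{j\ge0}E_\kappa(W;\,V>j)\le KE_\kappa[W(V+1)].$$

If this is finite, (13) gives (5). We collect the results.

THEOREM 1. *The policy of Section 2 has the following properties.*

(i) *Under* A*, (1) holds.*

(ii) *Under* B*, (1) and (2) hold.*

(iii) *Under* C*, if $g^*$ is attained in the list, (1), (2) and (3) hold. If in addition $h(t)/\log t\to\infty$, then (4) holds, and so does (5) provided $E_\kappa(VW)<\infty$.*

**4. Proof of necessity.** A program is *simple* if it has one state and actions $1,2,\dots$, each transition takes one unit of time and pays its reward at the end, and policy $k$ always takes action $k$. In a simple program, an action with rewards in $[-1,1]$ has zero excess on $[1,\infty)$. At integer times $t$,

$$g^*t-ER(t)=\sum_k(g^*-g_k)\,EN_k(t), \tag{14}$$

where $N_k(t)$ counts the uses of action $k$ in the first $t$ steps.

A nonempty class $\mathscr P$ of programs is *hereditary* if, along with any member, it contains every simple program whose excess functions are no larger than those of that member, for all $k$ and all $x\ge1$. Any class specified by upper bounds on the $\varepsilon_k(x)$, $x\ge1$, is hereditary, whether or not the bounds involve unspecified constants. So is the class with bounded $E_kW^2$ and $\inf v_k>0$, because $2v_k\int_1^\infty\varepsilon_k=E_k[((W-1)^+)^2]$.

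Fix a hereditary class $\mathscr P$ and a policy $\pi$, which may use the whole history and may randomize. Call $\pi$ *selective* if $N_k(t)/t\to1$ in probability in every simple program of $\mathscr P$ that has bounded rewards and has $g_k>\sup_{j\ne k}g_j$. By (14) and bounded convergence, $\pi$ is selective if in all such programs it satisfies (2), or $ER(t)/t\to g^*$, or $EI(t)=o(t)$.

A selective policy must in time come to rely on an action that looks best. We extract $b$ from the times at which it does so.

LEMMA 5. *If $\pi$ is selective, there is a sequence $b$ with the following properties.*

(a) *If some member of $\mathscr P$ violates* A*, then under $\pi$ some simple member has $\liminf ER(t)/t<g^*$.*

(b) *If some member of $\mathscr P$ has $\sum\varepsilon_k(b_k)=\infty$, then under $\pi$ some simple member has $\liminf R(t)/t\le g^*-7/8$ w.p. 1.*

PROOF. Call action $k$ *idle* if it always pays 0, and *safe* if it always pays $2^{-k-1}$. Call it *risky* with parameters $(d,x)$ if it pays $-x$ (a *disaster*) with probability $d/x$, and $2^{-k-1}$ otherwise. Here $x$ is a positive integer and $d\le1/2$ is a positive multiple of $2^{-k}$. A risky action has mean at most $-d/2$. Its excess is at most $d$ on $[1,x)$ and is zero from $x$ on. Action 1 will always be idle.

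Put $b_1=1$, and suppose $b_1,\dots,b_{k-1}$ have been chosen. Let $\mathscr K_k$ consist of the simple members of $\mathscr P$ in which

- each action $j<k$ is idle, or is risky with $x\le b_j$;
- action $k$ is safe;
- each action $j>k$ is idle or safe.

There are finitely many possibilities for the first $k$ actions. By heredity, membership in $\mathscr P$ does not depend on the choices for the later ones. So $\mathscr K_k$ is compact in the product topology.

Let $O_{k,x}$ be the set of programs in $\mathscr K_k$ for which $P(N_k(x)\ge x/2)>1-2^{-k}$. This set is open. Indeed, changing a program only in the actions beyond $J$ changes that probability by at most the chance that such an action is used in the first $x$ steps, and this chance tends to zero as $J\to\infty$.

In each program of $\mathscr K_k$, action $k$ is best by a positive margin. Since $\pi$ is selective, the sets $O_{k,x}$ with $x$ even and $x\ge2^kb_{k-1}$ cover $\mathscr K_k$. Let $b_k$ be the largest $x$ in a finite subcover. This defines $b$.

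Now take any member of $\mathscr P$, with excess functions $\varepsilon_k$. For $k\ge2$ let $d_k$ be the largest multiple of $2^{-k}$ not exceeding $\min(\varepsilon_k(b_k),1/2)$. Let $\Gamma=\{k\ge2:d_k>0\}$. We define a program $\Pi_k$ and an integer $x_k$ successively for $k\in\Gamma$. In $\Pi_k$ the actions outside $\Gamma$ are idle. An action $j\in\Gamma$ is risky with parameters $(d_j,x_j)$ if $j<k$, and is safe if $j\ge k$. Since $x_j\le b_j$ and $d_j\le\varepsilon_j(b_j)$, heredity gives $\Pi_k\in\mathscr K_k$. Choose an even $x_k\in[2^kb_{k-1},b_k]$ with $\Pi_k\in O_{k,x_k}$.

Let $\Pi$ be the program in which every $j\in\Gamma$ is risky with parameters $(d_j,x_j)$ and the other actions are idle. It too belongs to $\mathscr P$, and it has $g^*=0$.

Run $\pi$ in all these programs with the same randomization. Attach to each $j\in\Gamma$ an independent sequence of coin tosses, with probability $d_j/x_j$ of heads. Wherever $j$ is risky, its $i$th use is a disaster when its $i$th coin shows heads. The runs in $\Pi$ and $\Pi_k$ then agree until the first disaster in $\Pi$ from an action $j\ge k$.

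Let $\Omega_k$ be the event that, during the first $x_k$ steps, the run in $\Pi_k$ uses action $k$ at least $x_k/2$ times and the run in $\Pi$ has no disaster from an action $j>k$. For such $j$ we have $x_j\ge2^{k+1}x_k$. Hence $P(\Omega_k)\ge1-2^{1-k}$.

Let $H_k$ be the event that one of the first $x_k/2$ coins of action $k$ shows heads. The $H_k$ are independent, and

$$d_k/4\le1-e^{-d_k/2}\le P(H_k)\le d_k/2\le1/4 .$$

On $\Omega_k\setminus H_k$ the run in $\Pi$ also has $N_k(x_k)\ge x_k/2$. By (14), in $\Pi$,

$$ER(x_k)/x_k\le-\tfrac14d_k\big(\tfrac34-2^{1-k}\big).$$

If A fails, then $\limsup d_k>0$, and (a) follows.

On $\Omega_k\cap H_k$ the run in $\Pi$ receives $-x_k$ from action $k$ at some step $\tau_k\le x_k$. No reward exceeds $1/8$, so $R(\tau_k)/\tau_k\le-7/8$. If $\sum\varepsilon_k(b_k)=\infty$, then $\sum d_k=\infty$. By the two Borel–Cantelli lemmas, w.p. 1 infinitely many $H_k$ occur and all but finitely many $\Omega_k$ occur. The steps $\tau_k$ are distinct, and (b) follows. □

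LEMMA 6. *Let $\pi$ be selective and let $h(t)=o(t)$ be positive. There is a sequence $b$ with the following property. If some member of $\mathscr P$ has $e_n>2^{-n}$ for infinitely many $n$, then some simple member has an optimal action and satisfies, under $\pi$,*

$$\limsup\frac{EI(t)}t\ge\frac14,\qquad\limsup\frac{g^*t-ER(t)}{h(t)}=\infty .$$

PROOF. Call a simple program *elementary* if all but finitely many actions pay 0 and each reward law has finitely many values, with all values and probabilities rational. List the elementary members of $\mathscr P$ as $\Phi_1,\Phi_2,\dots$. Put $\delta_n=2^{-n-2}$. For elementary $\Phi$ and $j\le n$, let $\Phi[j,n]$ be $\Phi$ with action $j$ changed to pay $g^*(\Phi)+\delta_n$ always.

Whenever $\Phi[j,n]\in\mathscr P$, selectivity provides integers $\tau=\tau(\Phi,j,n)\ge n$ and $J=J(\Phi,j,n)$ with $h(\tau)\le4^{-n}\tau$ such that, in $\Phi[j,n]$,

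$$P\big(N_j(\tau)\ge\tau/2,\text{ and no action beyond }J\text{ is used by step }\tau\big)\ge3/4 . \tag{15}$$

Choose $b$ so that $b_n\ge\tau(\Phi_i,j,n)$ for all $i,j\le n$ for which the right side is defined.

Suppose a member of $\mathscr P$ has $\varepsilon_{k(n)}(b_n)>2^{-n}$, with $k(n)\le n$, for all $n$ in an infinite set of integers $n\ge2$. Passing to a subset, we may assume that either $k(n)\to\infty$ (Case 1) or $k(n)$ is a constant $k$ (Case 2). Put $j(n)=k(n)$ in Case 1 and $j(n)=n$ in Case 2.

We alter a program $\Phi$ in stages, starting with all rewards zero. At each stage select $n$ from the set, larger than those selected before. Take it so large that the current $\Phi$ is among $\Phi_1,\dots,\Phi_n$, and that $j=j(n)$ exceeds 1, all earlier values of $j$ and $J$, and in Case 2 also $k$. Form $\Phi[j,n]$, with its $\tau$ and $J$. The next $\Phi$ is obtained from $\Phi[j,n]$ as follows.

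*Case 1.* Action $j$ pays $-b_n$ instead of its usual reward, with probability $2\delta_n/b_n$.

*Case 2.* In the law of action $k$, probability $2\delta_n/b_n$ is moved from the value 0 to the value $b_n$.

Let $\Pi$ be the program that results from all the stages. We check that it and the intermediate programs lie in $\mathscr P$. Note that $\sum_{l\ge n}2\delta_l=2^{-n}\le1/4$. So the transfers of probability are possible, and the payments $g^*(\Phi)+\delta_n$ lie in $[0,1]$.

In Case 1 the excess of action $j$ is at most $2\delta_n\le\varepsilon_j(b_n)$ on $[1,b_n)$ and is zero beyond. In Case 2 only action $k$ has any excess on $[1,\infty)$. At $y\ge1$ that excess is at most $2^{-n}<\varepsilon_k(b_n)\le\varepsilon_k(y)$, where $n$ is the first selected index with $b_n>y$; it is zero if there is no such index. Heredity applies in both cases.

In Case 1, $g^*(\Phi)$ stays at 0. Action 1 is optimal in $\Pi$, and each selected action $j$ has mean at most $-\delta_n$. In Case 2, action $k$ is optimal after every stage, because its mean rises from $g^*(\Phi)$ to $g^*(\Phi)+2\delta_n$. It is therefore optimal in $\Pi$. In both cases the selected action $j$ falls short of optimal in $\Pi$ by at least $\delta_n$.

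Compare $\Pi$ with the program $\Phi[j,n]$ of a given stage. For each action up to $J$, the two reward laws differ by at most $2^{-n}/b_n$ in total variation. Since $\tau\le b_n$, the event in (15) has probability at least $3/4-2^{-n}\ge1/2$ in $\Pi$. Hence $EI(\tau)\ge EN_j(\tau)\ge\tau/4$, and by (14)

$$g^*\tau-ER(\tau)\ge\delta_n\tau/4\ge2^{n-4}h(\tau).$$

This holds at every stage, and $\tau\ge n$. □

Combining Lemmas 5 and 6 with (6) and Theorem 1 gives the characterization. For part (iii)(c), note that $E_\kappa(VW)=E_\kappa W<\infty$ in a simple program.

THEOREM 2. *Let $\mathscr P$ be a hereditary class.*

(i) *Some policy has $ER(t)/t\to g^*$ throughout $\mathscr P$ if and only if, for some $b$,* A *holds throughout $\mathscr P$.*

(ii) *Some policy has $R(t)/t\to g^*$ w.p. 1 throughout $\mathscr P$ if and only if, for some $b$,* B *holds throughout $\mathscr P$. This is so if and only if, for some $b$, $\sum\varepsilon_k(b_k)<\infty$ throughout $\mathscr P$.*

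(iii) *The following are equivalent.*

 (a) *For some $b$,* C *holds throughout $\mathscr P$.*

 (b) *Some policy has $EI(t)=o(t)$ in every member of $\mathscr P$ in which $g^*$ is attained.*

 (c) *For some positive $h(t)=o(t)$, some policy satisfies (5) in every simple member of $\mathscr P$ in which $g^*$ is attained.*

**5. Remarks.** One cannot take $h$ constant in (3), or $h(t)=\log t$ in (4), even for simple programs with rewards 0 and 1. Let $\Pi$ give action 1 mean $1/2$ and all other actions mean $1/4$. For $k\ge2$, let $\Pi_k$ be $\Pi$ with the mean of action $k$ raised to $3/4$.

Suppose $I(t)$ is bounded w.p. 1 in $\Pi$. Then for some $M$ there is positive probability that actions other than 1 are used at most $M$ times in all. On this event the likelihood ratio of $\Pi_2$ to $\Pi$ is at least $3^{-M}$. So $I(t)/t\to1$ with positive probability in $\Pi_2$.

Suppose instead that $EI(t)=O(\log t)$ in each of these programs. We use the argument of Lai and Robbins [14]. The event $N_k(t)\ge t/2$ has probability $o(1)$ in $\Pi$ and $1-O(t^{-1}\log t)$ in $\Pi_k$. The relative entropy of the first $t$ steps in $\Pi$ with respect to $\Pi_k$ is therefore at least $(1-o(1))\log t$. It also equals $\frac12(\log3)\,EN_k(t)$, with the expectation taken in $\Pi$. Summing over $k$ gives $EI(t)/\log t\to\infty$ in $\Pi$, a contradiction.

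Adaptation need cost nothing at the scale of the central limit theorem. Suppose that C holds, $g^*$ is attained, $E_\kappa W^2<\infty$ and $h(t)=o(t^{1/2})$. The number of terms in $\Sigma(t)$ is asymptotic to $t/v_\kappa$, and the right side of (13) is $o(t^{1/2})$, both w.p. 1. By Anscombe's theorem (see [11]), $t^{-1/2}(R(t)-g^*t)$ is asymptotically normal with mean zero and variance $E_\kappa(U-g^*V)^2/v_\kappa$, just as if $\kappa$ were known. Mandl [17] has results of this kind for finite chains.

All our bounds are asymptotic, with constants that depend on the program. No rate is claimed when $g^*$ is not attained in the list. Theorem 2 does not apply to classes that are not hereditary, such as parametric families in which common outcomes reveal the probabilities of rare ones.

**6. Examples.**

(i) *Moments of unknown order.* Take $b_n=2^{2^n}$. If $E_k[W(\log^+W)^\alpha]/v_k$ is bounded for some $\alpha>0$, then $e_n=O(2^{-\alpha n})$. If instead $E_kW^p/v_k\le M^k$ for some $p>1$ and $M\ge1$, then $e_n\le M^nb_n^{1-p}$. Condition C holds in both cases. One policy serves for all such programs, without knowledge of $\alpha$, $p$ or $M$. In the second case the mean cycle times may tend to zero or to infinity.

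(ii) *Server activation.* In an M/G/1 queue with load below one, let policy $k$ start the server when $k$ customers are present and stop it when the system empties. State 1 is the empty system, where we begin. There are a fixed starting cost and linear running and holding costs. In [9] the threshold $k$ has to be capped.

Suppose only that service times have a moment of some order $2p>2$. Then so do the length of an ordinary busy period and the number served in it (see [11]). By Minkowski's inequality, the duration of a cycle and the number served in it have $L^{2p}$ norms $O(k)$. The holding cost is at most a constant times their product, so $E_kW^p=O(k^{2p})$. Also $v_k$ is at least the mean interarrival time. Thus (i) applies to the full list of thresholds.

(iii) *First moments.* If all the $\nu_k$ lie below one integrable function, known or not, then B holds for every $b$. If merely $\sup_k\varepsilon_k(x)\to0$ as $x\to\infty$, then A holds for every $b$. If a rate for this last convergence is known, however slow, then C holds for a suitable $b$.

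(iv) *The three conditions differ.* Given numbers $0<d_k\le1$, let $\mathscr P$ be the hereditary class defined by $\varepsilon_k(1)\le d_k$ for all $k$. For any $b$, it contains the simple program in which action $k$ pays $-2b_k$ with probability $d_k/(2b_k)$, and 0 otherwise. There $\varepsilon_k(b_k)=d_k/2$. By Theorem 2, convergence in expectation can be achieved throughout $\mathscr P$ exactly when $d_k\to0$, and almost sure convergence exactly when $\sum d_k<\infty$.

The choice $d_k=1$ shows that the variance bound in [9] cannot just be deleted. With $d_k=1/k$, every simple member has uniformly integrable rewards, yet no policy satisfies (2) in all of them.

Finally, whatever the $d_k$, no $b$ makes C hold throughout $\mathscr P$. Let action 1 pay $-2b_n$ with probability $d_1/(2b_nn(n+1))$ for each $n\ge1$, and let all other rewards be 0. Then $e_n\ge d_1/(2n)$. So even when $\sum d_k<\infty$, and both (1) and (2) are attainable, no policy achieves a common sublinear order of expected loss on this class.
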